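# Selecting Conditionally Independent Sensors for Markov Decision Processes with Few State Variables: A Sharp Approximability Threshold under Randomized Weak ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhargav, Ghasemi and Sundaram proved that design-time sensor selection for factored Markov decision processes is hard to approximate, using instances with polynomially many state variables. We determine how few state variables suffice. We consider explicitly tabulated models with $d$ states, input length $L$, rewards and normalized returns in $[0,1]$, a fixed discount factor, and conditionally independent sensors. Assume that 3SAT with $N$ clauses has no randomized $2^{N^{1-\Omega(1)}}$-time algorithm. We show that for every $\delta\in(0,1)$ there is $\nu>0$ such that time $2^{d^{2-\delta}}L^{O(1)}$ does not suffice to obtain return above $d^{-\nu}$, even when the optimum is at least $1-d^{-\nu}$. The exponent 2 cannot be improved: we give a randomized algorithm that attains any fixed additive error in time $2^{d^2\operatorname{polylog}d}L^{O(1)}$. Under this assumption, polynomial-time additive approximability therefore ends at $(\frac12\pm o(1))\log_2\log_2L$ binary state variables.

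## 1 Introduction

Factored Markov decision processes (fMDPs) describe a system through a collection of state variables. When these variables are hidden, a designer must decide which sensors to buy before the system runs. The system may be small while the catalog of sensors is large. A machine with a few binary fault indicators, for example, may admit very many cheap and unreliable tests. We ask whether a small state space makes the choice tractable.

Bhargav, Ghasemi and Sundaram [1] proved that selection is NP-hard to approximate within a polynomial factor in the number $n$ of state variables. In their reduction, $n$ is polynomial in the input length. Their extension to partially observable MDPs (POMDPs) uses the same construction, which has exponentially many states.

Related hardness results concern one-step decisions. Krause and Guestrin [2] showed that optimizing the value of information is $\mathrm{NP}^{\mathrm{PP}}$-complete on polytrees, and that exact evaluation is #P-hard on naive Bayes models. Chen and Waggoner [3] proved oracle lower bounds for arbitrarily correlated signals. The reduction closest to ours is by Chen et al. [4], who encode Densest $k$-Subgraph as feature selection using four hidden outcomes per edge. Our reduction needs only polylogarithmically many states in the size of the graph.

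| Reference | Setting | Result |
|---|---|---|
| [1] | fMDPs, $n=L^{\Omega(1)}$ | Polynomial inapproximability in $n$ |
| [2] | Graphical models | Hardness of evaluation and selection |
| [4] | Correlated features | As hard as Densest $k$-Subgraph |
| **This work** | $d$ states, conditionally independent sensors | Time $2^{d^{2\pm o(1)}}$ for fixed additive error and discount |

*Table 1. Related selection problems. Our lower bound assumes Hypothesis 1.*

**Contributions.** All results concern the tabulated model of Section 2, and the lower bounds assume Hypothesis 1.

First, we rule out an approximation ratio of $2^{-\Omega(n)}$ in time $2^{d^{2-\delta}}L^{O(1)}$, where $d=2^n$. The state in our instances consists of $n$ fair coins. Each sensor reports one Boolean function of the coins through an erasure channel.

Second, we give an additive approximation scheme that matches this running time, for arbitrary dynamics and sensor costs. Together, the two results locate the threshold at $\frac12\log_2\log_2L$ variables. By comparison, approximate planning for given sensors takes only time $2^{O(d\log d)}L^{O(1)}$, as does approximate selection among noiseless sensors.

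Our hypothesis is stronger than $\mathrm P\ne\mathrm{NP}$. This is to be expected, since our scheme runs in quasi-polynomial time whenever $n=O(\log\log L)$.

## 2 Problem Formulation

A model has states $[d]$ with $d\ge2$, finitely many actions, a transition kernel $\mathcal T$, rewards $r(s,a)\in[0,1]$, an initial belief $b_0$ and a discount factor $\gamma\in(0,1)$. We write $n=\lceil\log_2d\rceil$ for the number of binary state variables.

Sensor $i\in[m]$ has a nonnegative cost. In state $s$ it emits the symbol $o$ with probability $\ell_{i,o}(s)$. Given the states, emissions are independent across sensors and time. A set of sensors is *feasible* if its cost is within a given budget. All states, actions and symbols are listed explicitly, all data are rational, and $L$ is the input length.

At each step the agent reads the selected sensors, acts, and observes its reward, as in [1]. For a sensor set $S$, define
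$$\operatorname{val}(S)=(1-\gamma)\max_\pi\mathbb E\sum_{t\ge0}\gamma^tr(s_t,a_t)\in[0,1],$$
where $\pi$ ranges over history-dependent policies.

**Problem 1 (Sensor selection).** Find a feasible $S$ maximizing $\operatorname{val}(S)$. We denote the maximum by OPT.

Randomized algorithms must succeed with probability at least $2/3$.

**Hypothesis 1 (Randomized Weak ETH).** For no $\delta>0$ does 3SAT with $N$ clauses have a randomized algorithm with running time $2^{O(N^{1-\delta})}$.

This is the randomized, clause-counting form of the hypothesis called Almost-ETH or Weak ETH [5, 6]. It is consistent with the recent refutation of ETH reported there.

## 3 Complexity and Approximability Analysis

Proofs of all lemmas appear in the Appendix.

### 3.1 Densest $k$-Subgraph Problem

We start from a reduction of Braverman, Ko, Rubinstein and Weinstein, which builds on birthday repetition [7].

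**Fact 1** ([8], Theorem 2.11, Section 3.1 and Theorem 4.1; our $k$ is their $k'$). *There is a constant $\kappa\in(0,1)$ with the following property. For large $N$, a 3-CNF formula with $N$ clauses can be mapped deterministically, in time $2^{\sqrt N\operatorname{polylog}N}$, to a graph $(V,E)$ and an integer $k\in[N,|V|]$ such that:*

1. *if the formula is satisfiable, the graph has a $k$-clique;*
2. *otherwise, every set of $k$ vertices contains at most $(1-\kappa)k^2$ ordered adjacent pairs.*

The following building block fits one sensor per vertex into a very small state space.

*Example 1.* Let $s$ be uniform on $[d]$, and let $f_u:[d]\to\{0,1\}$ for $u\in V$. With probability $p$, independently of everything else, sensor $u$ *fires* and reports $f_u(s)$. Otherwise it reports an erasure.

We choose the functions to be almost independent in the sense of Naor and Naor [9].

**Lemma 1.** *There is a constant $C$ such that, if $|V|\ge2$ and $d\ge Ct^3\,16^t\ln|V|$, functions $f_u$ with the following property can be constructed in time $2^{O(d)}|V|^{O(t)}$. Whenever $X,Q\subseteq V$ and $|X\cup Q|\le4t$, any guess of $(f_u(s))_{u\in Q}$ is correct with conditional probability at most $4\cdot2^{-|Q\setminus X|}$ given $(f_u(s))_{u\in X}$.*

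### 3.2 The Lower Bound

**Theorem 1.** *Fix a rational $\gamma\in(0,1)$ and $\delta\in(0,\frac12)$. There are $\nu>0$ and a deterministic reduction that, for large $N$, maps a 3-CNF formula with $N$ clauses to an instance of Problem 1 with $d=2^n=\Theta(N^{1/2+\delta})$ states, in time $2^{O(d)}$, such that:*

1. *if the formula is satisfiable, then $\mathrm{OPT}\ge1-d^{-\nu}$;*
2. *otherwise, $\mathrm{OPT}\le d^{-\nu}$.*

*The instance has unit costs, rewards in $\{0,1\}$, and the sensors of Example 1.*

*Proof.* Apply Fact 1. Put $t=2\lfloor(\delta/10)\log_2N\rfloor$ and $g=\lceil a_0t\rceil$. We choose the constant $a_0>0$ small enough that, for large $t$,
$$g\le t/2,\qquad 2\binom{t+3g}{t}\le e^{\kappa t/4}.$$

*State space.* Let $d=2^n=\Theta(N^{1/2+\delta})$. Since $16^t\le N^{0.8\delta}$, Lemma 1 applies.

*Transition function.* The initial state is uniform. It is redrawn uniformly at every step, whatever the action.

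*Action space.* There is one action $(Q,y)$ for every clique $Q$ of size $t+g$ and every $y\in\{0,1\}^Q$. There is also a null action.

*Reward function.* Action $(Q,y)$ earns 1 if $f_u(s)=y_u$ for all $u\in Q$. All other rewards are 0.

*Sensors.* Use Example 1 with $p=(t+2g)/k$, unit costs and budget $k$.

The construction takes time $2^{O(d)}|V|^{O(t)}=2^{O(d)}$. The past is independent of the current state, so $\operatorname{val}(S)$ is the best expected reward in one step. Adding sensors cannot hurt, so we consider sets with $|S|=k$. Let $X\subseteq S$ be the set that fires. By the Chernoff bound,
$$\Pr[t+g\le|X|\le t+3g]\ge1-e^{-\Omega(t)}.$$

If $S$ is a clique and $|X|\ge t+g$, the agent repeats $t+g$ of the reported bits and earns 1. Thus $\operatorname{val}(S)\ge1-e^{-\Omega(t)}$.

Suppose instead that $S$ contains at most $(1-\kappa)k^2$ ordered adjacent pairs. Pairing consecutive vertices shows that it has at most $((1-\kappa)k^2)^{t/2}$ ordered $t$-cliques. A uniform $t$-subset of $S$ is therefore a clique with probability at most
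$$(1-\kappa)^{t/2}\left(\frac{k}{k-t}\right)^t\le2e^{-\kappa t/2}.$$
Given its size, $X$ is uniform. Hence the probability that $|X|\le t+3g$ and $X$ contains a $t$-clique is at most $e^{-\kappa t/4}$.

If $|X|\le t+3g$ and $X$ contains no $t$-clique, every action $(Q,y)$ has $|Q\setminus X|>g$ and $|X\cup Q|\le4t$. By Lemma 1, its conditional expected reward is at most $4\cdot2^{-g}$. Thus $\operatorname{val}(S)\le e^{-\Omega(t)}$. Since $t=\Theta(\log d)$, the theorem follows. ∎

**Corollary 1.** *Assume Hypothesis 1 and fix $\gamma$. For every $\delta\in(0,1)$ there is $\nu>0$ such that no randomized algorithm with running time $2^{O(d^{2-\delta})}L^{O(1)}$ finds a feasible set of value above $d^{-\nu}$ on all instances with large $d$ and $\mathrm{OPT}\ge1-d^{-\nu}$.*

*Proof.* Apply Theorem 1 with $\delta/8$, run the algorithm, and extend its output to $k$ sensors. Accept if this set has more than $(1-\kappa)k^2$ ordered adjacent pairs. This never happens for an unsatisfiable formula. By the preceding proof, it happens whenever the value exceeds $d^{-\nu}$. Since $(\frac12+\frac\delta8)(2-\delta)<1$, this contradicts Hypothesis 1. ∎

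## 4 A Matching Approximation Algorithm

**Theorem 2.** *Given an instance of Problem 1 and $\epsilon_0\in(0,\frac12]$, a randomized algorithm finds a feasible $S$ with $\operatorname{val}(S)\ge\mathrm{OPT}-\epsilon_0$ in time*
$$\exp\left(d^2\left(\frac{\log_2d}{\epsilon_0(1-\gamma)}\right)^{O(1)}\right)L^{O(1)}.$$
*The implied constants are absolute.*

### 4.1 Reduction to One Step

Let $\epsilon\le1/10$ be the reciprocal of an integer, and put $D=d/\epsilon$. The notation $\tilde O$ hides powers of $\log d$ and $1/\epsilon$. Products of vectors are entrywise, and $|b|$ is the $\ell_1$ norm.

We work with continuous functions on $\mathbb R_+^d$ that are positively homogeneous of degree one, under the norm $\|f\|=\sup_{|b|=1}|f(b)|$. Define
$$T_if(b)=\sum_of(b\,\ell_{i,o}),\qquad T_S=\prod_{i\in S}T_i,\qquad \Delta_i=T_i-I,\qquad\Delta_S=\sum_{i\in S}\Delta_i.$$
The operators $T_i$ commute, preserve pointwise inequalities and fix linear functions. They increase neither norms nor $\ell_1$-Lipschitz constants.

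Let $P_{a,z}(s,s')=\mathcal T(s'\mid s,a)\mathbf 1[r(s,a)=z]$. The Bellman operator
$$\mathsf Pf(b)=\max_a\Big[(1-\gamma)\langle r(\cdot,a),b\rangle+\gamma\sum_zf(bP_{a,z})\Big]$$
is a $\gamma$-contraction. If $W_S$ is the fixed point of $\mathsf PT_S$, then $\operatorname{val}(S)=T_SW_S(b_0)$.

Let $\mathcal V$ consist of the functions $W(b)=\max_{\alpha\in K}\langle\alpha,b\rangle$ with $K\subseteq[0,1]^d$ nonempty and compact. These functions are monotone, subadditive and 1-Lipschitz. Both $T_i$ and $\mathsf P$ preserve $\mathcal V$. Call $W$ *explicit* if $K$ is a given subset of $(\epsilon\mathbb Z)^d$.

Apart from the costs, which are used exactly, the algorithm needs numbers only to accuracy $D^{-O(1)}/m$. Expectations are estimated by sampling. For example, if $|b|=1$, then $T_Sf(b)$ is the mean of $f$ at the posterior. We take enough samples that all estimates in the run are accurate with probability $0.99$, and account for this event once, at the end.

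**Lemma 2.** *Given $S$ and an explicit $W$, one can compute an explicit $W'$ with $\|W'-\mathsf PT_SW\|\le4\epsilon$ in time $D^{O(d)}L^{O(1)}$.*

Put $H=\lceil\ln(1/\epsilon)/(1-\gamma)\rceil$. Applying Lemma 2 $H$ times from zero estimates $\operatorname{val}(S)$ within $O(\epsilon/(1-\gamma))$.

**Proposition 1.** *Given an explicit $W$, one can compute in time $2^{\tilde O(d^2)}L^{O(1)}$ a random list $\mathcal C(W)$ of $2^{\tilde O(d^2)}$ feasible sets with the following property. For each feasible $S^*$, with probability at least $1-2\epsilon$, some $S\in\mathcal C(W)$ satisfies $\|T_SW-T_{S^*}W\|=O(\epsilon)$.*

> **Algorithm 1.**
> 1. Set $\mathcal W_0=\{0\}$.
> 2. For $j=0,\dots,H$, compute $\mathcal C(W)$ for every $W\in\mathcal W_j$. Form $\mathcal W_{j+1}$ by applying Lemma 2 to all pairs $(S,W)$ with $W\in\mathcal W_j$ and $S\in\mathcal C(W)$.
> 3. Estimate the value of every set generated, and return the best.

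*Proof of Theorem 2.* Let $\epsilon$ be a sufficiently small multiple of $\epsilon_0(1-\gamma)^2$, and let $S^*$ be optimal. Starting from $W_0=0$, follow the sets $S_j$ that Proposition 1 provides for $S^*$. They all exist, and all estimates are accurate, except with probability $2\epsilon(H+1)+0.01<1/3$. Along this path,
$$\|W_{j+1}-W_{S^*}\|\le\gamma\|W_j-W_{S^*}\|+O(\epsilon).$$
Thus $\|W_H-W_{S^*}\|=O(\epsilon/(1-\gamma))$. For $S=S_H$ it follows that
$$e:=\|(T_S-T_{S^*})W_{S^*}\|=O(\epsilon/(1-\gamma)).$$
The fixed-point equations give
$$\|T_SW_S-T_{S^*}W_{S^*}\|\le\|W_S-W_{S^*}\|+e\le\gamma\|T_SW_S-T_{S^*}W_{S^*}\|+e.$$
Hence $\operatorname{val}(S)\ge\mathrm{OPT}-O(\epsilon/(1-\gamma)^2)$, and the same bound holds for the returned set. The algorithm generates $2^{\tilde O(d^2)(H+1)}$ sets, which gives the running time. ∎

### 4.2 A Short Description of a Sensor Set

Fix $W$ and $S^*$ as in Proposition 1. We first replace $W$ by a smoother function. Define the squared Hellinger distances
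$$h_i(s,s')=\sum_o\Big(\sqrt{\ell_{i,o}(s)}-\sqrt{\ell_{i,o}(s')}\Big)^2\in[0,2],\qquad h_S=\sum_{i\in S}h_i.$$
Let $R=\lceil C_1\ln D\rceil$ for a large constant $C_1$. Form a graph $\mathcal G$ on the states by joining distinct $s,s'$ when $h_{S^*}(s,s')\le8R$. The algorithm tries all graphs, so we treat $\mathcal G$ as known. Say that $S$ *separates* if $h_S\ge R$ on all distinct nonadjacent pairs.

**A fictitious sensor.** This sensor reports a state $c$ near the true state. In state $s$, it reports $c$ in the component of $s$ with probability
$$w_c(s)\ \propto\ \max\{(1+\epsilon)^{-\operatorname{dist}_{\mathcal G}(s,c)},\,d^{-3}\}.$$
For other $c$ we put $w_c(s)=0$. This is a form of the exponential mechanism [10]. Every nonzero $w_c(s)$ is at least $d^{-4}$. Define
$$Jf(b)=\sum_cf(bw_c),\qquad\mu_S(s)=\sum_cw_c(s)h_S(s,c),\qquad\tau_S=\sum_{s,s'\text{ in one component}}h_S(s,s').$$
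Both $\mu_S$ and $\tau_S$ are additive in $S$. We write $\tau_i$ for $\tau_{\{i\}}$.

**Lemma 3.** *If $S$ separates, then $\|T_SJW-T_SW\|\le4\epsilon$. Moreover,*
$$\max_s\mu_{S^*}(s)\le\bar\mu:=8R\big(1+(6\ln d/\epsilon)^2\big),\qquad\tau_{S^*}\le\bar\tau:=8Rd^4.$$

**Smoothing.** Let $K$ be the set defining $W$, and put $\varphi(a)=a+\epsilon a(1-a)$. Let $\xi$ have independent coordinates, each with density proportional to $(1-(u-1)^2/\epsilon^2)_+^4$. Define
$$U(b)=\max_{\alpha\in\operatorname{conv}K}\sum_sb_s\varphi(\alpha_s),\qquad Gf(b)=\mathbb Ef(b\xi),\qquad F=G^2JU.$$
The function $U$ lies in $\mathcal V$ and can be evaluated by convex quadratic programming. Since $\mathbb E\xi=\mathbf 1$, the operators $G$ and $J$ share the listed properties of the $T_i$, and all these operators commute.

In particular, $F$ is 1-Lipschitz. We have $\|U-W\|\le\epsilon/4$, and $G$ moves a 1-Lipschitz function by at most $\epsilon$. Lemma 3 therefore gives
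$$\|T_SF-T_SW\|\le7\epsilon\quad\text{whenever $S$ separates.}\tag{1}$$

**Lemma 4.** *There is $\beta=D^{O(1)}$, with an absolute exponent, such that for every sensor $i$,*
$$\|\Delta_iF\|\le\beta\tau_i,\qquad\|\Delta_i^2F\|\le\beta^2\tau_i^2,$$
*and $\Delta_iF$ is $d\beta\tau_i$-Lipschitz.*

Choose a constant $C_2$ large relative to $C_1$, and put $\eta=D^{-C_2}$. Let $M$ be the least power of two that is at least $(2\bar\tau/\eta)^2/\epsilon$. Set
$$\zeta=\epsilon/M,\qquad\rho=\frac{\epsilon}{\bar\mu\log_2(2M)}.$$
Then $1/\zeta=D^{O(1)}$, whereas $1/\rho=\tilde O(1)$. Let $\mathcal N$ be an $\ell_1$ $\zeta$-net of the probability simplex, of size $D^{O(d)}$.

The next lemma is the source of the exponent 2.

**Lemma 5.** *In time $2^{\tilde O(d^2)}L^{O(1)}$ one can compute a list of $2^{\tilde O(d^2)}$ tables $\phi:\mathcal N\to\mathbb R$ with the following property. Let $S$ be any sensor set, and let $\mu\in[\zeta,1/\zeta]^d$ satisfy $\mu_S\le\mu$. For each of the functions $g=T_SF-F$ and $g=\Delta_SF$, some table satisfies*
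$$|g(b)-\phi(b)|\le\rho\langle\mu,b\rangle\quad\text{for all }b\in\mathcal N.$$

The error bound is linear in $b$, so other sensors leave it unchanged. It is also proportional to the weight of $S$, so it can be summed over many disjoint sets.

### 4.3 Proof of Proposition 1

Using estimates of $\tau_i$, divide the catalog into *weak* sensors, with $\tau_i\le\eta$, and *strong* sensors, with $\tau_i\ge\eta/2$. Write $S^*=A^*\cup B^*$, where $A^*$ is strong and $B^*$ is weak. We approximate the two parts separately.

**Strong sensors.** Assign the strong sensors independently and uniformly to the $M$ leaves of a complete binary tree. Since $|A^*|\le2\bar\tau/\eta$, the members of $A^*$ occupy distinct leaves with probability at least $1-\epsilon$. Assume that they do.

Process the tree from the leaves upward. The candidates at a leaf are the empty set and its singletons. The candidates at an internal node are unions of one retained set from each child.

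A *signature* consists of a vector $\mu\in[\zeta,1/\zeta]^d$, a matrix $\underline h\in[0,2M]^{d\times d}$, and a table $\phi$. The entries of $\mu$ and $\underline h$ are multiples of $\zeta$, so there are $2^{\tilde O(d^2)}$ signatures. At each node and for each signature, retain a cheapest candidate $A$, if any, that passes the tests
$$\mu_A\le\mu,\qquad h_A\ge\underline h,\qquad|T_AF(b)-F(b)-\phi(b)|\le\rho\langle\mu,b\rangle\quad(b\in\mathcal N).$$
The numerical tests accept whenever these inequalities hold, and only if they hold up to an additive $\zeta$.

Consider a candidate $A$ with $\mu_A\le(\bar\mu+1)\mathbf 1$. Round $\mu_A$ up and $h_A$ down to the signature grid, and take the table from Lemma 5. The set $A'$ retained for this signature costs no more than $A$. It satisfies $\mu_{A'}\le\mu_A+2\zeta$ and $h_{A'}\ge h_A-2\zeta$ entrywise. Since $F$ is 1-Lipschitz and $\rho\bar\mu\le1$, we also have, for all $b$,
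$$|T_{A'}F(b)-T_AF(b)|\le2\rho\langle\mu_A,b\rangle+O(\zeta)|b|.\tag{2}$$

Starting from $A^*$, replace its part at each node by such a retained set, one level at a time. There are fewer than $2M$ replacements. Thus the current set always has weight at most $(\bar\mu+4\epsilon)\mathbf 1$, which justifies every replacement.

Applying the operators of the other sensors preserves (2). The parts at one level are disjoint, so their weights add. The set $A$ obtained at the root therefore satisfies
$$\|T_AF-T_{A^*}F\|\le2\rho(\bar\mu+1)\log_2(2M)+O(M\zeta)=O(\epsilon).\tag{3}$$
It also satisfies $h_A\ge h_{A^*}-4\epsilon$ and $\operatorname{cost}(A)\le\operatorname{cost}(A^*)$.

**Weak sensors.** For each table $\phi$ and each set $\mathcal P$ of state pairs, solve the following linear program. It has a variable $x_i\in[0,1]$ for each weak sensor, and minimizes $\sum_ix_i\operatorname{cost}(i)$ subject to
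$$\Big|\sum_ix_i\Delta_iF(b)-\phi(b)\Big|\le\epsilon\ \ (b\in\mathcal N),\qquad\sum_ix_i\tau_i\le\bar\tau,\qquad\sum_ix_ih_i\ge4R\ \text{ on }\mathcal P.$$
We estimate the coefficients within $\zeta/m$ and relax these constraints by $\zeta$. Truly feasible points then remain feasible, and the solution violates the true constraints by at most $2\zeta$.

Take $\mathcal P=\{h_{B^*}\ge4R\}$, and take the table for $\Delta_{B^*}F$ with $\mu=\bar\mu\mathbf 1$. The indicator of $B^*$ is feasible, so the solution $x$ costs at most $\operatorname{cost}(B^*)$.

Put $p=\epsilon/(\beta\bar\tau)$. Form $B$ by including each weak sensor independently with probability $(1-p)x_i$. By Markov's inequality, $\operatorname{cost}(B)\le\operatorname{cost}(B^*)$ with probability at least $p$. Three further properties are needed.

1. *$h_B\ge R$ on $\mathcal P$.* Each sum has mean at least $2R$ and terms in $[0,2]$. By the Chernoff bound, the failure probability is at most $d^2e^{-R/8}$.
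2. *$\tau_B\le2\bar\tau$.* The terms are at most $\eta$, so the failure probability is $e^{-\Omega(\bar\tau/\eta)}$.
3. *$|\Delta_BF-\phi|=O(\epsilon)$ on $\mathcal N$.* By Lemma 4, the factor $1-p$ shifts each mean by at most $2\epsilon$. The terms have magnitude at most $\beta\eta$, and the variance is at most $2\beta^2\eta\bar\tau$. By Bernstein's inequality, the failure probability is at most $2|\mathcal N|\exp(-\Omega(\epsilon^2/(\beta^2\eta\bar\tau)))$.

Taking $C_1$ and then $C_2$ large makes these probabilities sum to at most $p/2$. Here we use $\log|\mathcal N|=O(C_2d\log D)$. Among $\lceil(2/p)\ln D\rceil$ independent roundings, one meets the cost bound and all three properties with probability at least $1-\epsilon$. Fix such a set $B$.

Since $d\beta\bar\tau\zeta\le\epsilon$ for large $C_2$, the Lipschitz bound in Lemma 4 gives $\|\Delta_BF-\Delta_{B^*}F\|=O(\epsilon)$. We pass from sums to products by the operator method for Poisson approximation [11]. For $u\ge0$, the operator $e^{u\Delta_i}=e^{-u}e^{uT_i}$ has norm at most 1, and
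$$e^{\Delta_i}-T_i=\int_0^1(1-u)e^{u\Delta_i}\Delta_i^2\,du.$$
Replacing the commuting factors one at a time gives
$$\|T_BF-e^{\Delta_B}F\|\le\tfrac12\beta^2\sum_{i\in B}\tau_i^2\le\beta^2\eta\bar\tau\le\epsilon.$$
The same bound holds for $B^*$. Finally,
$$e^{\Delta_B}F-e^{\Delta_{B^*}}F=\int_0^1e^{u\Delta_B+(1-u)\Delta_{B^*}}(\Delta_B-\Delta_{B^*})F\,du.$$
We conclude that
$$\|T_BF-T_{B^*}F\|=O(\epsilon).\tag{4}$$

**Combining the parts.** Let $\mathcal C(W)$ contain the empty set and, for every graph $\mathcal G$, all feasible unions of a set retained at the root with a rounded weak set. Its size is $2^{\tilde O(d^2)}$.

With probability at least $1-2\epsilon$, the list contains $S=A\cup B$ as constructed above. On each nonadjacent pair, either $h_{A^*}\ge4R$ or $h_{B^*}\ge4R$. Hence $S$ separates, as does $S^*$. Equations (3) and (4) give $\|T_SF-T_{S^*}F\|=O(\epsilon)$, and (1) completes the proof. ∎

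### 4.4 The Threshold

**Corollary 2.** *Fix $\gamma$ and $\theta>0$, and restrict Problem 1 to instances with $n\le\theta\log_2\log_2L$ and large $L$.*

1. *If $\theta<\frac12$, then for some $\nu>0$ a randomized polynomial-time algorithm achieves additive error $(\log L)^{-\nu}$.*
2. *If $\theta>\frac12$ and Hypothesis 1 holds, then for some $\nu>0$ no randomized polynomial-time algorithm achieves additive error $1-(\log L)^{-\nu}$, or approximation ratio $(\log L)^{-\nu}$.*

*Proof.* In the first case, $d\le(\log_2L)^\theta$. The exponent in Theorem 2 is at most $(\log L)^{2\theta+O(\nu)+o(1)}$, which is $o(\log L)$ for small $\nu$.

In the second case we may assume $\theta<1$. Pad the instances used in Corollary 1 with constant-output sensors, so that $d^{1/\theta}\le\log_2L=O(d^{1/\theta})$. Polynomial time becomes $2^{O(d^{1/\theta})}$, with $1/\theta<2$. Since $d=\Theta((\log L)^\theta)$, either guarantee with small enough $\nu$ would solve those instances, which Hypothesis 1 excludes. ∎

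**Remark 1.** For $\frac12<\theta<1$, Lemma 2 evaluates any given sensor set to fixed accuracy in polynomial time. The hardness in this range thus comes from selection itself.

It also requires noise. For deterministic sensors, $\operatorname{val}(S)$ depends only on the partition of $[d]$ that $S$ induces. One can scan the sensors, keep a cheapest set for each of the at most $d^d$ partitions, and evaluate the feasible ones. For fixed accuracy and discount, this takes time $2^{O(d\log d)}L^{O(1)}$.

## 5 Conclusions

For tabulated models with bounded rewards, conditionally independent sensors and a fixed discount factor, selection to a fixed additive error takes time $2^{d^{2\pm o(1)}}L^{O(1)}$, assuming Hypothesis 1 for the lower bound. The inapproximability found in [1] therefore persists down to $(\frac12+o(1))\log_2\log_2L$ binary state variables. Below this threshold, no constant additive gap is hard.

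Our hard instances use many actions, and their sensors depend on all the state variables. We leave open the exponent when either feature is restricted. We also do not address multiplicative guarantees below the threshold when OPT is very small.

## Appendix: Theoretical Proofs

### A.1 Proof of Lemma 1

Choose the functions in order. A *cell* is a set of states obtained by prescribing the values of at most $4t-1$ earlier functions. We require the next function to split every cell in proportions within $1/(16t)$ of $1/2$. By induction, every pattern on $z\le4t$ functions then has probability in
$$2^{-z}\Big[\big(1-\tfrac1{8t}\big)^z,\big(1+\tfrac1{8t}\big)^z\Big]\subseteq[2^{-z-1},2^{-z+1}].$$

There are at most $(2|V|+1)^{4t}$ cells, and each has at least $d/16^t$ states. By Hoeffding's inequality, a random function fails on a given cell with probability at most $2\exp(-d/(128t^216^t))$. For large $C$ a suitable function exists, and exhaustive search finds it. Dividing the pattern bounds for $X\cup Q$ and $X$ proves the claim. ∎

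### A.2 Proof of Lemma 2

Let $f=\mathsf PT_SW\in\mathcal V$. Compute estimates $\hat f$ within $\epsilon$ on an $\epsilon$-net of the simplex. Define $W'$ by all $\alpha\in(\epsilon\mathbb Z\cap[0,1])^d$ that satisfy $\langle\alpha,b\rangle\le\hat f(b)+\epsilon$ on the net.

Both functions are 1-Lipschitz, so $W'\le f+4\epsilon$ on the simplex. Every vector defining $f$, once rounded down, is included. Hence $W'\ge f-\epsilon$ there. ∎

### A.3 Proof of Lemma 3

For adjacent $s,s'$ we have $w_c(s)\le(1+\epsilon)^2w_c(s')$. Given $b$, let $s'$ index a largest coordinate. Write $b=b'+b''$, where $b'$ is the restriction of $b$ to $s'$ and its neighbors. Then $b'w_c\le(1+\epsilon)^2w_c(s')b'$. Subadditivity, the Lipschitz property and monotonicity give
$$W(b)\le JW(b)\le JW(b')+|b''|\le(1+\epsilon)^2W(b)+|b''|.$$

Let $\Phi(b)=\sum\sqrt{b_sb_{s''}}$, summed over unordered nonadjacent pairs of distinct states. Then $|b''|\le\Phi(b)\le d|b|$. The operator $T_i$ multiplies the term for $\{s,s''\}$ by $1-h_i(s,s'')/2$. If $S$ separates, then
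$$T_S\Phi(b)\le e^{-R/2}d|b|\le\epsilon|b|.$$
This proves the first claim.

Next, $\sqrt{h_{S^*}}$ is a Euclidean distance, so $h_{S^*}(s,c)\le8R\operatorname{dist}_{\mathcal G}(s,c)^2$ within each component. This gives the bound on $\tau_{S^*}$. The normalizing constant of $w_\cdot(s)$ is at least 1. Hence states at distance above $6\ln d/\epsilon$ have $w_c(s)\le d^{-3}$. Within the component of $s$, they contribute at most 1 to $\sum_cw_c(s)\operatorname{dist}_{\mathcal G}(s,c)^2$. The bound on $\mu_{S^*}$ follows. ∎

### A.4 Proof of Lemma 4

Let $\omega$ be the density of $\xi_s$, which is $C^3$. For $\ell\in[\frac12,2]^d$,
$$Gf(\ell)=\int f(u)\prod_s\ell_s^{-1}\omega(u_s/\ell_s)\,du.$$
A partial derivative in $\ell$ of order at most three affects at most three factors. It gives a kernel of $L^1$ norm $O(\epsilon^{-3})$, supported where $|f|\le4d\|f\|$. Therefore
$$\text{all partial derivatives of $Gf$ of order at most 3 are }O(d\epsilon^{-3}\|f\|)\text{ on }[\tfrac12,2]^d.\tag{5}$$

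Let $|b|=1$, with $b$ supported on one component $Y$ of $\mathcal G$. Put $\Psi(\ell)=Gf(b\ell)$. The bound (5) applies to $\Psi$, which depends only on the coordinates in $Y$. Euler's identity $\nabla\Psi(\mathbf 1)\cdot\mathbf 1=\Psi(\mathbf 1)$ gives
$$\Delta_iGf(b)=\sum_o\big[\Psi(\ell_{i,o})-\nabla\Psi(\mathbf 1)\cdot\ell_{i,o}\big].$$

For one term, let $\lambda$ and $\lambda'$ be the largest and smallest entries of $\ell_{i,o}$ on $Y$. The term vanishes if $\lambda=0$. Otherwise its magnitude is at most $D^{O(1)}\|f\|(\lambda-\lambda')^2/\lambda$. For $\lambda'\ge\lambda/2$, this follows from homogeneity and Taylor's theorem. For $\lambda'<\lambda/2$, it follows from the trivial bound $D^{O(1)}\|f\|\lambda$. Since $(\lambda-\lambda')^2/\lambda\le4(\sqrt\lambda-\sqrt{\lambda'})^2$, summing over $o$ gives $|\Delta_iGf(b)|\le\beta\tau_i\|f\|$.

Call $f$ *split* if $f(b)=\sum_Yf(b|_Y)$, with the sum over components. We have shown that
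$$\|\Delta_iGf\|\le\beta\tau_i\|f\|\quad\text{for split }f.\tag{6}$$
The function $JU$ is split and has norm at most 1. Both $G$ and $\Delta_i$ preserve splitness. Applying (6) once and twice gives the two norm bounds.

For the Lipschitz bound, take $f(\ell)=GJU(b\ell)-GJU(b'\ell)$. This function is split and has norm at most $|b-b'|$. Moreover, $\Delta_iGf(\mathbf 1)=\Delta_iF(b)-\Delta_iF(b')$. Now apply (6), with $|\mathbf 1|=d$. ∎

### A.5 Proof of Lemma 5

The proof uses multilevel sampling [12]. We record a few coordinates of many likelihood vectors, and many coordinates of a few.

**Step 1: A regret inequality.** For $b\in\mathbb R_+^d$, let $\alpha$ attain $U(b)$. It is unique on the support of $b$. Applying $\varphi$ entrywise, define
$$\operatorname{Reg}_b(\ell)=U(b\ell)-\langle\varphi(\alpha),b\ell\rangle.$$
This function is nonnegative and homogeneous, and it vanishes on constant vectors. It is the maximum of $\langle z,b\ell\rangle$ over the vectors $z=\varphi(\alpha')-\varphi(\alpha)\in[-1,1]^d$ with $\alpha'\in\operatorname{conv}K$.

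Fix $\ell$ and $\lambda\ge0$, and put $\psi_s=(\sqrt{\ell_s}-\sqrt\lambda)^2$. Let $\ell^X$ equal $\ell$ on $X$ and $\lambda$ elsewhere. We claim that for $X\subseteq X'$,
$$\big|\operatorname{Reg}_b(\ell^{X'})-\operatorname{Reg}_b(\ell^X)\big|\le\frac{12}\epsilon\Big(\sum_{s\in X'\setminus X}b_s\psi_s\Big)^{1/2}\langle b,\psi\rangle^{1/2}.\tag{7}$$

Let $z$ attain the maximum at $\ell^X$. We have $\varphi''=-2\epsilon$ and $|z_s|\le2|\alpha'_s-\alpha_s|$. Optimality of $\alpha$ and $\alpha'$ over a convex set therefore gives
$$\langle z,b\rangle\le-\frac\epsilon4\sum_sb_sz_s^2,\qquad\langle z,b\ell^X\rangle\ge\frac\epsilon4\sum_sb_s\ell^X_sz_s^2.$$
Put $Z^2=\sum_sb_s(\ell^X_s+\lambda)z_s^2$. By Cauchy–Schwarz,
$$\frac\epsilon4Z^2\le\sum_sb_s(\ell^X_s-\lambda)z_s\le\sqrt{2\langle b,\psi\rangle}\,Z.$$
Hence $\sum_sb_s\lambda z_s^2\le32\langle b,\psi\rangle/\epsilon^2$. The same bound holds for a maximizer $z'$ at $\ell^{X'}$.

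The difference in (7) lies between $\langle z,b(\ell^{X'}-\ell^X)\rangle$ and the corresponding expression with $z'$. Use $|\ell_s-\lambda|\le\psi_s+2\sqrt{\lambda\psi_s}$ and Cauchy–Schwarz on each. This proves (7) with the constant $1+8\sqrt2/\epsilon\le12/\epsilon$.

**Step 2: Writing $g$ as a sum.** Let $\xi'$ be an independent copy of $\xi$. For $|b|=1$, define
$$q_{b,c}(\ell)=\mathbb E\operatorname{Reg}_{bw_c\xi\xi'}(\ell).$$
This is $G^2U(bw_c\ell)$ minus a linear function of $\ell$. It is nonnegative and vanishes at $\mathbf 1$, so $\nabla q_{b,c}(\mathbf 1)=0$. The linear function is thus given by the gradient of $\ell\mapsto G^2U(bw_c\ell)$ at $\mathbf 1$. By (5), we can evaluate $q_{b,c}$ using sampling and finite differences. It is also 1-Lipschitz in the maximum norm.

If $g=T_SF-F$, let $\mathcal E$ be the multiset of joint likelihood vectors $\prod_{i\in S}\ell_{i,o_i}$. If $g=\Delta_SF$, let $\mathcal E$ be the multiset of all $\ell_{i,o}$ with $i\in S$. These vectors sum to $\mathbf 1$ and $|S|\mathbf 1$, respectively. In both cases,
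$$g(b)=\sum_{\ell\in\mathcal E}\sum_cq_{b,c}(\ell),\qquad\sum_{\ell\in\mathcal E}(\sqrt{\ell_s}-\sqrt{\ell_c})^2\le h_S(s,c).$$
For joint likelihoods, the inequality holds because its left side equals $2-2\prod_{i\in S}(1-h_i(s,c)/2)$.

Call $x=(\ell,c)$ an *item*, and use $\lambda=\ell_c$ as its reference value. Reset the coordinates of $\ell$ outside the component of $c$ to $\lambda$. This does not change $q_{b,c}(\ell)$. Define
$$\psi_x(s)=w_c(s)(\sqrt{\ell_s}-\sqrt\lambda)^2,\qquad\sigma_x=\sum_s\psi_x(s)/\mu_s.$$
Then $\sum_x\psi_x\le\mu$ and $\sum_x\sigma_x\le d$. Items with $\sigma_x=0$ contribute nothing, and we discard them.

**Step 3: Sampling.** For each item, sort the states by decreasing $\psi_x(s)/\mu_s$. Let $X_j$ consist of the first $\min(d,2^j-1)$ states, and let $n'=\lceil\log_2(d+1)\rceil$. Put
$$Y_{x,j}(b)=q_{b,c}(\ell^{X_{j+1}})-q_{b,c}(\ell^{X_j}),\qquad\text{so that}\qquad g=\sum_{j=0}^{n'-1}\sum_xY_{x,j}.$$
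Every state outside $X_j$ has $\psi_x(s)\le2^{-j}\sigma_x\mu_s$. Average (7) over $\xi,\xi'$, using Cauchy–Schwarz and $\mathbb E[\xi\xi']=\mathbf 1$. This gives
$$Y_{x,j}(b)^2\le\frac{144}{\epsilon^2}\,\frac{\sigma_x}{2^j}\,\langle\mu,b\rangle\langle\psi_x,b\rangle.$$

Draw item $x$ with probability $\sigma_x/d$ and output $(d/\sigma_x)Y_{x,j}$. With the remaining probability, output zero. At $b$, the output has mean $\sum_xY_{x,j}(b)$ and second moment at most $144\,d\,2^{-j}\epsilon^{-2}\langle\mu,b\rangle^2$.

Put $K_0=10^4n'/(\epsilon\rho)^2$. Average $N_j=\lceil K_0d/2^j\rceil$ independent outputs at level $j$, and sum over the levels. The result is an unbiased estimator of $g(b)$ with variance at most $\rho^2\langle\mu,b\rangle^2/64$. By Chebyshev's inequality, its error exceeds $\rho\langle\mu,b\rangle/2$ with probability at most $1/16$.

Now take the pointwise median of $O(\log|\mathcal N|)$ independent copies. By the Chernoff and union bounds, some outcome of the sampling gives error at most $\rho\langle\mu,b\rangle/2$ at every $b\in\mathcal N$. Fix this outcome.

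**Step 4: Encoding.** By homogeneity, we absorb the factor $d/\sigma_x$ into $\ell$ and $\lambda$. A term at level $j$ is then specified by $c$ and two vectors, each constant outside at most $2^{j+1}$ coordinates. We show that $O(\log D)$ bits per coordinate determine each value of $q_{b,c}$ within $\rho\zeta/(8n')$, uniformly in $b$.

Let $\ell$ be one of these vectors, and put $v_s=\sqrt{\ell_s}-\sqrt\lambda$. After scaling, $w_c(s)v_s^2\le d\mu_s$. Also $v_s=0$ wherever $w_c(s)=0$. Hence $\|v\|_\infty\le D^{O(1)}$.

The value $\lambda$ may still be very large. Let $\lambda_0$ be a sufficiently large power of $D$. If $\lambda>\lambda_0$, write $\ell=\lambda\mathbf 1+\sqrt\lambda\,u$, where $u=2v+v^2/\sqrt\lambda$. By (5) and Taylor's theorem, for every $\lambda'\ge\lambda_0$,
$$q_{b,c}(\lambda'\mathbf 1+\sqrt{\lambda'}u)=\tfrac12u^{\top}\nabla^2q_{b,c}(\mathbf 1)u\pm D^{O(1)}/\sqrt{\lambda_0}.$$
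The exponent in the numerator does not depend on $\lambda_0$. We may therefore replace $\lambda$ by $\lambda_0$ while keeping $u$.

All entries are now at most $D^{O(1)}$. By the Lipschitz property, we may round them to multiples of $D^{-O(1)}$. The median changes by at most $\rho\zeta/4$, and the length of its description is
$$O(\log|\mathcal N|)\cdot\sum_{j<n'}N_j2^{j+1}\cdot O(\log D)=O(n'K_0d^2\log^2D)=\tilde O(d^2).$$

Decoding requires neither $S$ nor $\mu$. Enumerate all well-formed descriptions of this length, and evaluate each on $\mathcal N$ within $\rho\zeta/4$. Since $\langle\mu,b\rangle\ge\zeta$, one of the resulting tables has total error at most $\rho\langle\mu,b\rangle$. ∎
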